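# A 0.968-Approximation for Discrete Convex Incremental Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an incremental problem, the elements of a ground set are built one at a time, and the objective is the sum of the values of all intermediate solutions. Goemans and Unda gave an approximation guarantee of $(9+\sqrt{21})/15\approx 0.9055$ for a class of valuations defined by four axioms. We obtain a guarantee of $0.968$ for the same class, given a value oracle and an oracle for the smallest extension of a set, inside a prescribed superset, that reaches a prescribed value. Both oracles run in polynomial time for matchings, matroid intersection and stable sets in claw-free graphs. We also prove that, unless P = NP, there is no polynomial-time approximation scheme even for bipartite matchings. In particular, the incremental maximum flow problem with unit capacities is NP-hard.

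## 1 Introduction

A large network is used long before it is finished, so the order in which its parts are built matters. The following model captures this. We are given a set $E$ of $q\ge1$ elements and a valuation $v$ on its subsets, and we look for a bijection $\sigma:E\to\{1,\dots,q\}$ maximizing
$$f(\sigma)=\sum_{t=0}^{q}v(\{x\in E:\sigma(x)\le t\}).$$
We write $f_{opt}$ for the maximum. In the *incremental matching problem*, for instance, a graph has existing edges $E_0$ and potential edges $E$, and $v(F)$ is the size of a maximum matching in $E_0\cup F$.

We work with the axioms of Goemans and Unda [4].

- **(A1)** The values of $v$ are nonnegative integers.
- **(A2)** $v(A)\le v(A\cup\{x\})\le v(A)+1$ for all $A\subseteq E$ and $x\in E$.
- **(A3)** Each integer $k$ with $v(\emptyset)\le k\le v(E)$ is the value of a set with at most $k$ elements.
- **(A4)** (Discrete convexity.) If $v(B)-v(A)>1$, there is a set $A'$ with $v(A')=v(A)+1$ and $|A'|-|A|\le\frac{|B|-|A|}{v(B)-v(A)}$. When $A\subseteq B$, it can be chosen with $A\subseteq A'\subseteq B$.

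Kalinowski, Matsypura and Savelsbergh [6] introduced the algorithm Quickest-to-Ultimate, which builds a smallest set of value $v(E)$ in a greedy order. They proved a guarantee of $3/4$ for bipartite matchings. Goemans and Unda [4] showed that its guarantee under (A1)–(A4) is exactly $(9+\sqrt{21})/15\approx0.9055$; see also the thesis [11]. To our knowledge this has remained the best guarantee, even for bipartite matchings. Another line of work asks for an ordering that is competitive at every time horizon [1, 3], which is a different objective.

We assume that $v$ can be evaluated and that the following oracle is available.

> **Extension oracle.** Given $A\subseteq B\subseteq E$ and an integer $k$ with $v(A)\le k\le v(B)$, return a smallest set $A'$ with $A\subseteq A'\subseteq B$ and $v(A')\ge k$.

Both optimization steps of Quickest-to-Ultimate are calls to this oracle. The only further calls we need compute smallest sets of each value below $v(E)$. Our algorithm, Best-of-Three (Algorithm 1), selects two such sets and tries three ways of passing through them.

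▶ **Theorem 1.** *Let $v$ satisfy (A1)–(A4). With $O(q)$ calls to the value and extension oracles, Best-of-Three finds an ordering $\sigma$ with*
$$f(\sigma)\ge\Big(\frac{61}{63}-\frac3q\Big)f_{opt}.$$
*Together with exhaustive search when $q$ is below an absolute constant, this gives a deterministic $0.968$-approximation that runs in polynomial time given the oracles.*

Without exhaustive search, the displayed guarantee exceeds that of [4] once $q\ge48$. We do not claim that the analysis is tight. However, some constant loss is unavoidable.

▶ **Theorem 2.** *There is a constant $\varepsilon_0>0$ such that it is NP-hard to approximate the incremental matching problem within a factor greater than $1-\varepsilon_0$, even in bipartite graphs of bounded degree.*

This also settles the complexity of incremental maximum flow with unit capacities, which was left open in [6, Section 4].

Section 2 implements the oracles and Section 3 describes the algorithm. Theorem 1 is proved in Section 4 and Theorem 2 in Section 5.

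## 2 Problems in this Framework

Let $\mathcal I$ be an independence system on $E_0\cup E$, and let $v(F)$ be the largest size of an independent subset of $E_0\cup F$. Let $P$ be the convex hull of the incidence vectors of independent sets. By [4, Theorem 1], $v$ satisfies (A1)–(A4) if
$$P_k=P\cap\{x:x(E_0\cup E)=k\}$$
is integral for every integer $k$. This condition is verified in [4, Section 2] for matchings, common independent sets of two matroids, and stable sets in claw-free graphs.

In all three cases, linear functions can be optimized over $P$ in polynomial time; see [10], and [7, 8] for claw-free graphs. In particular, $v$ can be evaluated.

To answer an extension query $(A,B,k)$, minimize $x(B\setminus A)$ over the face of $P_k$ on which $x$ vanishes on $E\setminus B$. By the equivalence of optimization and separation [5], an optimal vertex can be found in polynomial time. It is the incidence vector of an independent set $I$, and we return $A\cup(I\cap E)$. This set is smallest because, for every feasible answer $A'$, the set $E_0\cup A'$ contains an independent set of size $k$, whose cost is at most $|A'\setminus A|$.

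Thus Theorem 1 gives a polynomial-time $0.968$-approximation for all three problems, with matroids given by independence oracles. Each of them contains bipartite matching, so Theorem 2 applies to each as well.

## 3 Best-of-Three for Incremental Problems

Write $m=v(\emptyset)$ and $N=v(E)=m+r$. For $0\le i\le r$, let $d_i(\sigma)$ be the length of the shortest prefix of $\sigma$ with value $m+i$, and let
$$c_i=\min\{|S|:v(S)\ge m+i\}.$$
Exactly $d_i(\sigma)$ prefixes have value less than $m+i$, and $d_i(\sigma)\ge c_i$. This gives the upper bound used in [4, 6]:
$$f(\sigma)=(q+1)N-\sum_{i=1}^r d_i(\sigma)\ \le\ \bar f:=(q+1)N-\sum_{i=1}^r c_i. \tag{1}$$

Suppose the set $A$ has been built and $A\subseteq B$. The *greedy phase from $A$ to $B$* repeatedly appends a smallest subset of $B$ that raises the current value. By (A2), each such step raises it by exactly one. Once the value is $v(B)$, the phase appends the rest of $B$.

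---

**Algorithm 1: Best-of-Three for Incremental Valuation**

**Input:** A valuation $v$ satisfying (A1)–(A4).
**Output:** An ordering $\sigma$ of $E$.

1. For $i=0,\dots,r$, compute a set $S_i$ of value $m+i$ and size $c_i$.
2. Let $w$ be the number of indices $i$ with $c_i-c_{i-1}\ge3$.
3. Set $X=S_{r-w}$, $Y=S_{r-\lceil w/2\rceil}$ and $O=S_r$.
4. For each of the following chains, run the greedy phases between consecutive sets and then append the remaining elements:
   - $\sigma_1$: $\emptyset,\ X,\ X\cup O$;
   - $\sigma_2$: $\emptyset,\ Y,\ Y\cup O$;
   - $\sigma_3$: $\emptyset,\ X,\ X\cup Y,\ X\cup Y\cup O$.
5. Output the best of $\sigma_1,\sigma_2,\sigma_3$.

---

Intermediate targets were proposed in [6] as a heuristic, under the name Quickest-to-Target. Concatenating solutions for increasing targets is also familiar from the minimum latency problem [2]. Our contribution lies in the choice of the targets and in the analysis, which rests on two observations.

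First, up to the value of $X$ all increments $c_i-c_{i-1}$ are 1 or 2. Integrality then forces the greedy phase inside $X$ to be optimal at every value.

Second, the three orderings fail for conflicting reasons. Roughly, $\sigma_1$ and $\sigma_2$ are poor only if $X$ and $Y$ overlap little with $O$, and $\sigma_3$ is poor only if they also overlap little with each other. In that case $E$ is large, and the many final steps at value $N$ make the relative loss small.

### 3.1 Bad instance for the upper bound

We will prove Theorem 1 with $\bar f$ in place of $f_{opt}$. No algorithm can achieve more than $50/51\approx0.9804$ against $\bar f$, even for large $q$. To show this we use an instance from [4, Section 5].

▶ **Proposition 3.** *There are bipartite matching instances with $q\to\infty$ and $f_{opt}\le(\frac{50}{51}+o(1))\bar f$.*

**Proof.** Take $3p$ disjoint paths with edges $e_1,\dots,e_7$, of which $e_2$ and $e_6$ lie in $E_0$. Then $q=15p$, $N=12p$ and $r=6p$. A path gains one unit from $e_4$ alone and two units from $e_1,e_3,e_5,e_7$. Hence $c_i\le\max(i,3i-6p)$, and $\bar f\ge153p^2-O(p)$.

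Fix an ordering. Suppose its prefix of length $d_i$ contains $e_4$ in $k_i$ paths, and that $j$ of these paths have gained two units, for which they need all five potential edges. A path without $e_4$ needs two edges per unit. Therefore
$$d_i\ge k_i+4j+2(i-k_i-j)=2i-k_i+2j.$$
The paths without $e_4$ gain at most $2(3p-k_i)$ in total, so $j\ge i+k_i-6p$. Thus $d_i\ge2i-k_i$ and $d_i\ge4i+k_i-12p$.

Since $k_i$ is nondecreasing, $d_i+d_{i+2p}\ge6i-4p$ for $2p<i\le4p$. Together with $d_i\ge i$ for $i\le2p$, this gives $\sum_i d_i\ge30p^2$. Hence $f_{opt}\le150p^2+O(p)$. ◀

## 4 Analysis

It is convenient to describe a convex sequence by its conjugate partition. Let $s_1\le\dots\le s_h$ be positive integers with partial sums $t_0=0,t_1,\dots,t_h$, and put $\lambda_j=|\{i:s_i\ge j\}|$ for $j\ge1$. Then $\lambda_1=h$, and the indices counted by $\lambda_j$ are the last $\lambda_j$ ones. Writing $x_+=\max(x,0)$, we obtain
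$$t_{h-n}=\sum_j(\lambda_j-n)_+\quad(0\le n\le h),\qquad 2\sum_{i=1}^h t_i=\sum_j\lambda_j^2+t_h. \tag{2}$$

### 4.1 Greedy phases

The next lemma is essentially Lemmas 4 and 5 of [4]. We include the short proof.

▶ **Lemma 4.** *The increments $c_i-c_{i-1}$ are positive and nondecreasing. So are the sizes of the successive steps of any greedy phase.*

**Proof.** Applying (A4) to $S_{i-1}$ and $S_{i+1}$ gives $c_i-c_{i-1}\le(c_{i+1}-c_{i-1})/2$, and clearly $c_1\ge1$.

For consecutive greedy steps of sizes $s$ and $s'$, apply (A4) to the nested sets before the first step and after the second. A step of size at most $(s+s')/2$ was then available in place of the first one, so $s\le s'$. ◀

Define the *cost* of an ordering as $D(\sigma)=2\sum_i d_i(\sigma)$. The following bound is a variant of [4, Lemma 7].

▶ **Lemma 5.** *Consider a greedy phase from $A$ to $B$, and let $h=v(B)-v(A)$ and $b=|B\setminus A|$. The $h$ values first reached in this phase contribute to the cost at most*
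$$2h|A|+b+h^2+(b-h)\min(h,b-h)\ \le\ 2h|A|+b+hb.$$

**Proof.** Apply (2) to the step sizes. The contribution is at most $2h|A|+b+\sum_j\lambda_j^2$. Here $\lambda_1=h$. The other $\lambda_j$ sum to at most $b-h$, and each of them is at most $\min(h,b-h)$. ◀

### 4.2 Best-of-Three

Let $\mu_j=|\{i:c_i-c_{i-1}\ge j\}|$. Then $\mu_1=r$ and $\mu_3=w$. Define
$$u=\mu_2,\qquad T=\sum_{j\ge4}\mu_j^2,\qquad L=r^2+u^2+w^2+T,\qquad C=c_r=\sum_j\mu_j.$$
By (2),
$$2\sum_{i=1}^r c_i=L+C,\qquad |X|=(r-w)+(u-w). \tag{3}$$
If $w=0$, then $v(X)=N$, and Lemma 5 gives $D(\sigma_1)\le C+r^2+u^2=L+C$. So $\sigma_1$ is optimal. From now on we assume $w\ge1$.

We measure the overlaps of the three sets by
$$\alpha=|O\setminus X|,\qquad\beta=|O\setminus Y|,\qquad\eta=|Y\setminus X|,\qquad\zeta=|O\setminus(X\cup Y)|.$$
These four numbers, as well as $|X|$ and $|Y|$, are at most $C$. Counting the elements of $X\cup O$, of $X\cup Y\cup O$, and of $(O\setminus X)\cap(O\setminus Y)$ gives
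$$q\ge|X|+\alpha,\qquad q\ge|X|+\eta+\zeta,\qquad\zeta\ge\alpha+\beta-C. \tag{4}$$
Since $\mu_j\le w$ for $j\ge4$, we also have
$$q\ge C\ge\max(\alpha,\ r+u+w+T/w). \tag{5}$$

▶ **Lemma 6.** *Let $k=r-w/2$ and $e=u+T/(2w)$. Then*
$$\begin{aligned}
D(\sigma_1)&\le L-3w^2-T+w\alpha+4C,\\
D(\sigma_2)&\le k^2+e\min(k,e)+w(k+e)+w\beta/2+4C,\\
D(\sigma_3)&\le L-3w^2-T+w(3\eta+\zeta)/2+4C.
\end{aligned}$$

**Proof.** We apply Lemma 5 to each phase. Put $n=\lceil w/2\rceil$, so that $w/2\le n\le(w+1)/2$.

*The ordering $\sigma_1$.* By (3), the phase from $\emptyset$ to $X$ contributes at most $|X|+(r-w)^2+(u-w)^2$. The next phase contributes at most $2w|X|+\alpha+w\alpha$. The bound follows from $|X|+\alpha\le2C$ and the identity
$$(r-w)^2+(u-w)^2+2w|X|=r^2+u^2-2w^2=L-3w^2-T. \tag{6}$$

*The ordering $\sigma_3$.* The first phase is the same. Let $n'=N-v(X\cup Y)$, so that $n'\le n$. The other two phases contribute at most
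$$2(w-n')|X|+\eta+(w-n')\eta+2n'(|X|+\eta)+\zeta+n'\zeta.$$
This equals $2w|X|+(w+n')\eta+n'\zeta+\eta+\zeta$, which is at most
$$2w|X|+\tfrac w2(3\eta+\zeta)+\tfrac32(\eta+\zeta).$$
Now use (6) and $|X|+\frac32(\eta+\zeta)\le4C$.

*The ordering $\sigma_2$.* The first phase has $h=r-n\le k$. The inequality $(\mu-w/2)_+\le\mu^2/(2w)$ and (2) give
$$|Y|-h=\sum_{j\ge2}(\mu_j-n)_+\le\Big(u-\frac w2\Big)+\frac w2+\frac T{2w}=e.$$
So this phase contributes at most $|Y|+k^2+e\min(k,e)$. The second phase contributes at most
$$2n|Y|+\beta+n\beta\le w(k+e)+\tfrac w2\beta+|Y|+\tfrac32\beta.$$
Finally, $2|Y|+\frac32\beta\le4C$. ◀

These bounds are combined by the following elementary inequality, which is proved in the appendix.

▶ **Lemma 7.** *Let $r\ge u\ge1$, $T\ge0$, $\delta>0$ and $q,C,\alpha,\beta,\eta,\zeta$ be real numbers. Put*
$$a=r+u-2,\quad k=r-\tfrac12,\quad e=u+\tfrac T2,\quad g=\delta+3+T,\quad L=r^2+u^2+1+T.$$
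*Suppose that*

1. *$\alpha\ge g$ and $3\eta+\zeta\ge2g$;*
2. *$\delta+L\le k^2+e\min(k,e)+k+e+\beta/2$;*
3. *$q\ge a+\alpha$, $\ q\ge a+\eta+\zeta$ and $\zeta\ge\alpha+\beta-C$;*
4. *$q\ge C\ge\max(\alpha,\ a+3+T)$.*

*Then $2qC-L\ge\frac{63}2\delta$.*

**Proof of Theorem 1.** Let $\sigma$ be the output, and put
$$\delta=D(\sigma)-L-4C,\qquad U=2qC-L.$$
Since $L\le C^2\le qC$, we have $U\ge qC$.

We claim that $\delta\le\frac2{63}U$. This is clear if $\delta\le0$. Otherwise, divide $q,C,r,u,w,k,e,\alpha,\beta,\eta,\zeta$ by $w$, and divide $\delta,L,T$ by $w^2$. The cost of $\sigma$ is at most that of each $\sigma_i$, so Lemma 6 yields conditions 1 and 2 of Lemma 7. Conditions 3 and 4 are (4) and (5). The conclusion of Lemma 7 is unchanged by this scaling, and the claim follows.

By (A3) we have $N\ge C$. Hence (1) and (3) give
$$\bar f=(q+1)N-\frac{L+C}2\ge\frac U2\ge\frac{qC}2,$$
and therefore
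$$\bar f-f(\sigma)=\frac{D(\sigma)-L-C}2=\frac{\delta+3C}2\le\Big(\frac2{63}+\frac3q\Big)\bar f.$$
As $f_{opt}\le\bar f$, this proves the guarantee.

The algorithm makes $O(r+1)$ extension queries and $O(q)$ value queries, and $r\le q$ by (A2). For $q\ge12000$ we have $\frac{61}{63}-\frac3q>0.968$. For smaller $q$, trying all orderings takes a bounded number of value queries. ◀

## 5 Upper bound for polynomial-time algorithms

An instance of 3-dimensional matching consists of disjoint sets $V_1,V_2,V_3$ of size $n$ and a set of triples $\mathcal T\subseteq V_1\times V_2\times V_3$. We use the following theorem of Petrank [9]. There are constants $\Delta$ and $0<\varepsilon<1$ such that, on instances where each element lies in at most $\Delta$ triples, it is NP-hard to distinguish between these cases:

- **Yes:** there are $n$ disjoint triples.
- **No:** every family of disjoint triples has size at most $(1-\varepsilon)n$.

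In our reduction, a good ordering must start with triples that are disjoint in $V_1$ and $V_2$. It can reuse them later only if they are also disjoint in $V_3$.

**Proof of Theorem 2.** We may assume that the pairs $(y,z)\in V_2\times V_3$ occurring in triples contain a perfect matching. This can be tested in polynomial time, and it holds in the Yes case.

*Construction.* Start with the vertices $V_1\cup V_2\cup V_3$ and add the following.

- For each $\tau=(x,y,z)\in\mathcal T$, add vertices $\tau,\tau'$, edges $x\tau,\ z\tau,\ \tau\tau'\in E_0$, and the edge $\tau'y\in E$.
- For each $x\in V_1$, add a path $x,x_1,x_2,x_3$ with $x_1x_2\in E_0$ and $xx_1,\ x_2x_3\in E$.
- For each $z\in V_3$, add a path $z,z_1,z_2$ with $zz_1\in E_0$ and $z_1z_2\in E$.

The graph has bounded degree. It is bipartite, with the vertices $x,z,\tau',x_2,z_2$ on the left.

The edges $\tau\tau'$, $x_1x_2$ and $zz_1$ form a matching $M$. It is maximum in $E_0$, because the vertices $\tau,x_1,z_1$ cover $E_0$. Thus $m=|\mathcal T|+2n$ and $q=|\mathcal T|+3n$. Moreover, $v(F)-m$ is the maximum number of vertex-disjoint $M$-augmenting paths in $E_0\cup F$.

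The exposed left vertices are the $x$ and the $z_2$. Following alternating paths from them shows that there are three types of augmenting paths:

1. $x,\tau,\tau',y$, with one edge of $E$;
2. $x,x_1,x_2,x_3$, with two edges of $E$;
3. $z_2,z_1,z,\tau,\tau',y$, with two edges of $E$.

By our assumption, $n$ paths of type 2 and $n$ paths of type 3 can be chosen disjoint. Hence $r=2n$.

Consider $i$ disjoint augmenting paths, $n_t$ of them of type $t$. Counting their vertices in $V_1$ and in $V_2$ gives $n_1+n_2\le n$ and $n_1+n_3\le n$, so
$$n_1\le2n-i. \tag{7}$$
These paths use $2i-n_1\ge\ell_i$ edges of $E$, where $\ell_i=\max(i,3i-2n)$. Consequently, for every ordering $\sigma$,
$$\xi_i:=d_i(\sigma)-\ell_i\ge0,\qquad f(\sigma)=K-\sum_{i=1}^{2n}\xi_i,$$
where $K=(q+1)N-\sum_i\ell_i$ is computable from the instance and $K\le(\Delta+4)^2n^2$.

*The Yes case.* Take $n$ disjoint triples, and first build their edges $\tau'y$. Each of these creates a path of type 1. Then, for each of these triples in turn, build $xx_1$, $x_2x_3$ and $z_1z_2$. This replaces its path of type 1 by one of type 2 and one of type 3. All $\xi_i$ vanish, so $f_{opt}=K$.

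*The No case.* Fix an ordering and an integer $j$ with $0\le j\le\varepsilon n/2$. Put $i=n-j$ and $i'=2n-j$.

The prefix of length $d_i=i+\xi_i$ supports $i$ disjoint augmenting paths, and at least $i-\xi_i$ of them have type 1. Let $\mathcal S$ be the set of triples on these type 1 paths. They are disjoint in $V_1$ and $V_2$, and their edges $\tau'y$ belong to the prefix.

The longer prefix of length $d_{i'}$ supports $i'$ disjoint augmenting paths. These leave at most $\xi_{i'}$ of its edges unused, and by (7) at most $j$ of them have type 1. So at least $n-2j-\xi_i-\xi_{i'}$ triples of $\mathcal S$ lie on paths of type 3. These triples are also disjoint in $V_3$, so there are at most $(1-\varepsilon)n$ of them. We conclude that
$$\xi_{n-j}+\xi_{2n-j}\ge\varepsilon n-2j.$$
The indices for different $j$ are distinct. Summing over $j$ gives $\sum_i\xi_i\ge\varepsilon^2n^2/4$. Hence $f_{opt}\le(1-\varepsilon_0)K$ with $\varepsilon_0=\varepsilon^2/(4(\Delta+4)^2)$, and any guarantee greater than $1-\varepsilon_0$ distinguishes the two cases. ◀

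To obtain the statement about flows, direct all edges from left to right, and join a source to the left side and the right side to a sink by existing arcs. With unit capacities, the maximum flow value after building $F$ is $v(F)$.

## A Lower bound for the quadratic expression

We prove Lemma 7. Write $U=2qC-L$ and $z=a+T$. The hypotheses give $C\ge g$, $C\ge z+3$ and $q\ge a+g=z+\delta+3$. Since $(r-1)(u-1)\ge0$, we also have
$$L\le(a+1)^2+2+T\le(z+1)^2+2.$$
We repeatedly use that $p_2\delta^2-p_1\delta+p_0\ge0$ whenever $p_2>0$ and $p_1^2\le4p_2p_0$.

**Case 1: $z\ge\delta+\frac14$.** Here
$$U\ge2(z+\delta+3)(z+3)-(z+1)^2-2=z^2+(2\delta+10)z+6\delta+15.$$
The right side increases with $z$, so $U\ge3\delta^2+17\delta+\frac{281}{16}$. This is at least $\frac{63}2\delta$, because $(\frac{29}2)^2=\frac{841}4<\frac{843}4$.

In the remaining cases $z<\delta+\frac14$. Then $r\le a+1<g$. Since $2u\le a+2$, we also have
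$$1\le e\le\frac{z+2}2\le\frac\delta2+\frac98. \tag{8}$$

**Case 2: $z<\delta+\frac14$ and $T\ge\frac54$.** As $2g\ge a+2$,
$$U\ge2g(g+a)-(a+1)^2-2-T\ge2g^2-3-T.$$
With $g=\delta+3+T$, the last expression increases with $T$. Hence $U\ge2\delta^2+17\delta+\frac{255}8$. This is at least $\frac{63}2\delta$, because $(\frac{29}2)^2<255$.

**Case 3: $z<\delta+\frac14$ and $T<\frac54$.** Since $r^2=k^2+k+\frac14$, condition 2 reads
$$\beta/2\ge\delta+T+u^2+\tfrac54-e-e\min(k,e).$$
Conditions 1 and 3 give
$$q\ge a+\tfrac13(3\eta+\zeta)+\tfrac23\zeta\ge a+\tfrac23g+\tfrac23(g+\beta-C).$$
Combining these with $a=k+u-\frac32$, we get $q+\frac23(C-g)\ge Q$, where
$$Q=k+u+2\delta+2T+\tfrac{13}6+\tfrac43\big(u^2-e-e\min(k,e)\big).$$
Since $q,C\ge g$, we have $qC\ge g(q+C-g)\ge gQ$. Also $u^2+T\le e^2$. Therefore
$$U\ge2gQ-(k+\tfrac12)^2-e^2-1. \tag{9}$$

View the right side of (9) as a function of $k>0$, with $u,T,\delta$ fixed. It is decreasing for $k\le e$, because $1-\frac43e<0$. For $k\ge e$ its derivative is $2g-2k-1$, which is positive up to the actual value $k=r-\frac12$, since $r<g$. So (9) remains valid with $k$ replaced by $e$. Substituting also $u=e-T/2$, we obtain $U\ge G(e)$, where
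$$G(e)=2g\Big(2\delta+\frac{13}6+\frac{2e}3+\frac{3T}2-\frac{4eT}3+\frac{T^2}3\Big)-2e^2-e-\frac54.$$
For fixed $\delta$ and $T$, the function $G$ is concave. It thus suffices to check the two endpoints of (8).

At the left endpoint,
$$G(1)=2g\Big(2\delta+\frac{17}6+\frac T6+\frac{T^2}3\Big)-\frac{17}4\ge4\delta^2+\frac{53}3\delta+\frac{51}4.$$
This is at least $\frac{63}2\delta$, because $(\frac{83}6)^2<204$.

At the right endpoint,
$$G\Big(\frac\delta2+\frac98\Big)=\frac23(\delta+3+T)\Big(7\delta+\frac{35}4-2\delta T+T^2\Big)-\frac{\delta^2}2-\frac{11\delta}4-\frac{157}{32}.$$
Subtracting $\frac{63}2\delta$ leaves $p_2\delta^2-p_1\delta+p_0$, with
$$p_2=\frac{25-8T}6,\qquad p_1=\frac{173}{12}+\frac23T(T-1),\qquad p_0=\frac{403}{32}+\frac{35}6T+2T^2+\frac23T^3.$$
For $0\le T\le\frac54$ we have $p_2>0$ and $0<p_1\le\frac{173}{12}+\frac T6$, so $p_1^2\le208+5T$. On the other hand, $p_0\ge\frac{25}2+\frac{35}6T+2T^2$ and $16T^3\le25T$, so
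$$4p_2p_0\ge\frac23\Big(\frac{625}2+\frac{275}6T+\frac{10}3T^2-16T^3\Big)\ge208+13T.$$
Hence $p_1^2\le4p_2p_0$, which completes the proof. ◀
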